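\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ts}{\theta^\star}
\newcommand{\zs}{z^\star}
\newcommand{\vol}{\mathrm{vol}}

\title{Every Multinomial Logistic Bandit Algorithm\\ Can Be Run with Limited Adaptivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multinomial logistic bandits model decisions with several possible outcomes. Known algorithms with limited adaptivity for this model have regret bounds that are polynomially worse, in the number of outcomes, than sequential ones. We show that \emph{every} sequential algorithm can be run with limited adaptivity at almost no cost, on \emph{every} instance. Suppose there are $K+1$ outcomes, the arms have dimension $d$, the horizon is $T$, and the parameter has norm at most $S$. Our rarely switching reduction, \texttt{RS-SIM}, makes $\mathrm{poly}(Kd,\log(ST),1/\epsilon)$ updates. The arms it plays are nearly indistinguishable in law from those of the original algorithm, even when an adversary who does not see the outcomes chooses the contexts. For a fixed arm set, our batched reduction, \texttt{B-SIM}, uses a predetermined grid of $\mathrm{poly}(Kd,\log(ST),1/\epsilon)$ batches. Its regret is at most $1+\epsilon$ times the original regret, plus a polynomial of the same kind. Neither result involves the non-linearity parameter $\kappa$, which can be exponential in $S$. We also determine how much adaptivity is needed. With $\tilde O(Kd)$ batches one can match every algorithm up to a $\mathrm{poly}(Kd,\log(ST))$ factor. With fewer than order $Kd/\log T$ updates, the regret can be linear in $T$ on a problem whose sequential regret is at most $Kd$.
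\end{abstract}

\section{Introduction}

In a contextual bandit, a learner repeatedly picks an arm and observes an outcome whose law depends on a hidden parameter. The multinomial logistic (MNL) model \cite{amani} covers problems with more than two outcomes, such as a treatment after which a patient may recover, relapse or drop out. With $K+1$ outcomes and arms in $\R^d$, the model has $Kd$ parameters.

In trials and large deployed systems, outcomes can often be processed only a few times. The times of these updates are either fixed in advance (the \emph{batched} paradigm) or chosen during the run (the \emph{rarely switching} paradigm). Midigeshi, Goyal and Sinha \cite{mgs} gave the first MNL algorithms of both kinds. Their regret bounds have leading terms of order $K^{5/2}d\sqrt T$ with $O(\log\log T)$ batches, and $K^{3/2}d\sqrt T$ with $O(Kd\log T)$ switches. Sequential algorithms achieve $d\sqrt{KT}$ \cite{lee-a,boudart}, and improving the dependence on $K$ was left open in \cite{mgs}.

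Behind that problem lies a more basic question: what does a learner lose by limiting adaptivity? The usual approach redesigns one algorithm to recover one guarantee. The work must then be repeated for instance-dependent bounds, Bayesian bounds, special arm sets and structured parameters. We answer the question for all algorithms at once.

\subsection{Contributions}
Let $\A$ be an arbitrary sequential algorithm, and let $R_T(\A)$ be its expected regret on the instance at hand.
\begin{itemize}
\item \texttt{RS-SIM} runs $\A$ on synthetic outcomes and makes a number of updates polylogarithmic in $T$. Every event concerning its arms has probability at most $e^\epsilon$ times its probability under $\A$, plus $\delta$. No round is spent on extra exploration (Theorem~\ref{thm:rs}).
\item For a fixed arm set, \texttt{B-SIM} uses a predetermined grid of polylogarithmic size and has regret $(1+\epsilon)R_T(\A)$ plus a polylogarithmic term. There is no dependence on $\kappa$. For i.i.d.\ contexts, we obtain regret $(1+\epsilon)R_T(\A)+2$ with a factor $\kappa$ in the number of batches (Theorem~\ref{thm:batch}). So batching costs nothing in the leading term, including its dependence on $K$ and its constant.
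\item The number of batches needed to compete with every algorithm up to polynomial factors is $Kd$, up to logarithms (Theorems~\ref{thm:few} and~\ref{thm:lower}). In particular, $O(\log\log T)$ batches do not suffice for this purpose.
\end{itemize}
The results concern what is statistically possible. The polynomials in the first two have large degree, and we make no claim about running time.

\subsection{Related works}
MNL bandits were introduced in \cite{amani}. The leading term was improved to order $Kd\sqrt T$ in \cite{zs}, to $d\sqrt{KT}$ in \cite{lee-a}, and to an instance-dependent $d\sqrt{KT/\kappa_*}$ in \cite{boudart}. These bounds have lower-order terms that grow with $\kappa$. For binary outcomes and arms in the unit ball, that dependence can be avoided \cite{abeille}.

Limited adaptivity has been studied for finitely many arms \cite{perchet,gao}, linear rewards \cite{aps,han,ruan,zjz}, generalized linear rewards \cite{sawarni,yuoh}, and MNL outcomes \cite{mgs}. These papers analyze particular algorithms. Several need only $O(\log\log T)$ batches for a particular worst-case bound, which is fewer than we use.

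Results for arbitrary algorithms are scarcer. With finitely many arms, one can store outcomes in a queue for each arm \cite{joulani}, at a cost that grows with the number of arms. The policy-agnostic bound of \cite{provodin} loses a factor equal to the batch size. In \cite{raghavan}, batched data from a linear Gaussian model with diverse contexts are used to simulate the rewards of another algorithm. Batched policies also approach the optimal risk in Gaussian and diffusion limits with a fixed number of arms \cite{kolnogorov,adusumilli}. We know of no earlier reduction with polylogarithmically many updates for logistic outcomes and arbitrary arm sets, even when $K=1$.

Several ideas in the proofs come from elsewhere. The mechanism behind \texttt{RS-SIM} is an approximate analogue of Burke's output theorem and its Brownian versions \cite{burke,oy}. Its update has the form of stochastic approximation for exponential families \cite{younes}. Normalizing constants cancel as in the exchange algorithm \cite{murray}, and estimation error is hidden as in the Gaussian mechanism of differential privacy \cite{dr}. We also use likelihood-ratio confidence sets \cite{lee-b} and centroid cuts \cite{bv}. The lower bound follows the chain arguments used for parallel optimization \cite{nemirovski}.

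\section{Preliminaries}\label{sec:prelim}

\textbf{Notations:} Norms are Euclidean. We write $D=Kd$ and $\cB=\{\theta\in\R^D:\|\theta\|\le S\}$, where $S\ge1$ is known. For a confidence level $\delta\in(0,1]$, we set
\[L=3\log(4ST/\delta),\qquad \beta=2DL,\qquad J=\lceil 2DL\rceil,\qquad r=10D.\]
The notation $\tilde O$ hides powers of $L$, and $C$ denotes an absolute constant that may change from line to line.

\textbf{Multinomial Logistic Bandits:} In round $t\le T$, the learner sees a set $\X_t$ in the unit ball of $\R^d$ and plays $x_t\in\X_t$. The outcome $y_t\in\{0,\dots,K\}$ is drawn from $p_{\ts}(\cdot\mid x_t)$, where $\ts\in\cB$ and
\begin{equation}\label{eq:model}
p_\theta(y\mid x)\propto\exp\big(\theta^\top\phi(x,y)\big),\qquad \phi(x,0)=0,\quad \phi(x,i)=e_i\otimes x.
\end{equation}
Outcome $y$ has a known reward $\rho_y$, scaled to lie in $[0,1]$. With $\mu(x)=\sum_y\rho_yp_{\ts}(y\mid x)$, the regret is
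\[R_T=\E\sum_{t=1}^T\Big(\sup_{x\in\X_t}\mu(x)-\mu(x_t)\Big).\]
The arm sets may be fixed, i.i.d.\ from an unknown distribution, or chosen by an \emph{outcome-blind} adversary, who knows $\ts$ and sees past arms but not past outcomes. The last case includes the other two. Our upper bounds use only $\|\phi\|\le1$, so they hold for any finite-outcome log-linear model with $D$ parameters.

\textbf{Limited Adaptivity:} A learner with $M$ updates splits the horizon into at most $M$ intervals and reads the outcomes of each interval at its end. Its arms may depend on the outcomes already read, on its own randomness, and on the arm sets seen so far, as in \cite{han,yuoh}. For a fixed arm set, the list of arms in an interval is therefore determined when the interval starts.
\begin{enumerate}
\item In the \emph{batched} paradigm, the intervals are fixed before round 1.
\item In the \emph{rarely switching} paradigm, a criterion checked after each round ends the interval. We allow it to depend on outcomes. Ours asks only whether the latest outcome lies in a set specified beforehand.
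\end{enumerate}

\textbf{The Non-Linearity Parameter $\kappa$:} We let $\kappa=\sup 1/p_\theta(y\mid x)$, over $\theta\in\cB$, outcomes $y$ and possible arms $x$. It can be exponential in $S$. The parameter used in \cite{amani,mgs} is the supremum of $1/\lambda_{\min}(\mathrm{diag}(p)-pp^\top)$, with $p=(p_\theta(i\mid x))_{i\ge1}$. Ours is no larger, as one sees by testing this matrix against $e_i$ and the all-ones vector.

\textbf{Confidence Sets and Test Points:} Let $\cL_t(\theta)=\sum_{\tau\le t}\log p_\theta(y_\tau\mid x_\tau)$, and define the convex set
\[\cK_t=\{\theta\in\cB:\cL_t(\theta)\ge\textstyle\max_{\cB}\cL_t-\beta\}.\]
Our algorithms work in phases and maintain a convex body $\cC$, initially $\cB$. Let $\theta_0$ and $\Sigma$ be the mean and covariance of the uniform law on $\cC$. The \emph{test points} of the phase are $\theta_0$ and $\theta_i=\theta_0+\frac15\Sigma^{1/2}e_i$ for $1\le i\le D$.

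When a phase ends at time $t$, we replace $\cC$ by $\cC\cap\cK_t$, provided this set has positive volume. We call the phase a \emph{cut} if one of its test points lies outside $\cK_t$.

\section{Rarely Switching Simulation Algorithm: \texttt{RS-SIM}}

\begin{algorithm}[ht]
\caption{\texttt{RS-SIM}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\A,S,T,\epsilon,\delta$. Set $\cC=\cB$, and set $\sigma,\eta,B$ as in \eqref{eq:params}.
\FOR{phases $j=1,\dots,J$}
\STATE Compute the test points of $\cC$ and draw $Z\sim N(0,\sigma^2I_D)$.
\FOR{blocks $b=1,\dots,B$}
\REPEAT
\STATE Move to the next round $t$, pass $\X_t$ to $\A$, and play its arm $x_t$.
\STATE If the round is quiet, feed $\A$ an independent draw $\tilde y_t\sim\pi_Z(\cdot\mid x_t)$.
\UNTIL{the round is a closing round or an alarm}
\STATE Read the outcomes of the block, and feed $\A$ the real outcome $\tilde y_t=y_t$.
\STATE $Z\gets Z+\sigma^2\sum_{\tau}\big(s(x_\tau,y_\tau)-s(x_\tau,\tilde y_\tau)\big)$, summed over the quiet rounds of the block.
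\ENDFOR
\STATE Update $\cC$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first explain the steps, and then state the guarantee and sketch its proof. The algorithm stops after round $T$. If it runs out of phases earlier, which is unlikely, it plays arbitrary arms in one last interval.

\subsection{Synthetic Outcomes}
Let $h_x^2(\theta,\theta')=\sum_y\big(\sqrt{p_\theta(y\mid x)}-\sqrt{p_{\theta'}(y\mid x)}\big)^2$. The test points define a \emph{score}, a \emph{load} and a set of \emph{regular outcomes}:
\[s(x,y)=\Big(\log\frac{p_{\theta_i}(y\mid x)}{p_{\theta_0}(y\mid x)}\Big)_{i=1}^D,\qquad v(x)=\sum_{i=1}^Dh_x^2(\theta_0,\theta_i),\qquad G(x)=\{y:\|s(x,y)\|\le\eta\}.\]
The regular outcomes are those on which the test points nearly agree. \emph{Step 7} samples from
\[\pi_z(y\mid x)\propto p_{\theta_0}(y\mid x)\,e^{z^\top s(x,y)}\,\mathbf 1\{y\in G(x)\}.\]
This is the model \eqref{eq:model} with parameter $\theta_0+\frac15\Sigma^{1/2}z$, conditioned on $G(x)$.

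\subsection{Switching Criterion and Correction}
Round $t$ is a \emph{closing round} if $t=T$, or if the total load of the block, including $v(x_t)$, exceeds $\eta^2/28$. Any other round is an \emph{alarm} if $y_t\notin G(x_t)$, and is \emph{quiet} if $y_t\in G(x_t)$.

Irregular outcomes are never simulated, so we never need to estimate how likely they are. This is why $\kappa$ does not appear. \emph{Step 10} adds to $Z$ the discrepancy between the real and synthetic outcomes, and later synthetic outcomes compensate for it.

\begin{remark}\label{rem:blind}
The criterion in \cite{mgs} does not look at outcomes. Ours can be made to have this property by updating at every closing round and at every round in which $G(x_t)$ omits some outcome. The arms are unchanged, and the number of updates grows by a factor of at most $1+\kappa/4$ (Lemma~\ref{lem:load}).
\end{remark}

\begin{theorem}[Guarantee of \texttt{RS-SIM}]\label{thm:rs}
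Let $\epsilon,\delta\in(0,1]$. \texttt{RS-SIM} makes at most $JB+1=\tilde O((Kd)^{22}/\epsilon^8)$ updates. For every algorithm $\A$, every $\ts\in\cB$, every outcome-blind adversary, and every $[0,1]$-valued function $f$ of $(\X_t,x_t,\tilde y_t)_{t\le T}$,
\[\E_{\texttt{RS-SIM}}[f]\le e^\epsilon\,\E_{\A}[f]+\delta.\]
On the right, $\A$ runs sequentially and $\tilde y_t=y_t$. In particular, $R_T(\texttt{RS-SIM})\le e^\epsilon R_T(\A)+\delta T$.
\end{theorem}

\textbf{Proof Sketch:} Write $\ts=\theta_0+\frac15\Sigma^{1/2}\zs$. Since $\sigma$ is much larger than $\|\zs\|$, the initial $Z$ is nearly a Gaussian centered at the truth. We compare a phase with a process run backwards, in which the fed outcomes have their true law and the \emph{final} $Z$ is an independent Gaussian centered at $\zs$. The step size in \emph{Step 10} equals the variance of $Z$, and this makes the first-order terms in the likelihood ratio of the two processes cancel exactly. The remaining terms are small when $\eta$ is small. With high probability each phase is a cut, and there are fewer than $J$ cuts. The full proof is in Appendix~\ref{app:rs}.

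\section{Batched Simulation Algorithms: \texttt{B-SIM} and \texttt{B-RESTART}}

In this section $\delta=1/T$, and the arm set is fixed unless stated otherwise. At the start of a block, we can draw its synthetic outcomes and compute the list of arms that it would play if there were no alarm. The last entry is the closing round.

A batched learner must find the first alarm in this list without watching for it. Entries played beyond that alarm are \emph{wasted}: their outcomes are discarded, and $\A$ is rewound to the alarm. These entries were chosen on a false history and may have large regret.

\subsection{Locating the First Alarm}\label{sec:locate}
For each non-closing entry $x$, define
\[g(x)=\mathrm{Cov}_{\pi_0(\cdot\mid x)}\big(\rho_y,\phi(x,y)\big),\qquad w(x)=\big(1,\ \E_{\pi_0(\cdot\mid x)}\rho_y-g(x)^\top\theta_0,\ g(x)\big)\in\R^{D+2}.\]
Put $w=0$ for the closing entry. The regret of a non-closing entry will turn out to be nearly linear in $w(x)$. For a set $I$ of entries, let $\cZ(I)$ be the Minkowski sum of the line segments $[-w(x),w(x)]$ over $I$.

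We keep one convex body $\cZ\subset\R^{D+2}$ throughout the run, initially the centered ball of radius $1/(3S)$. Algorithm~\ref{alg:block} uses it to compare the entries at risk with those already played. Its parameter is $\alpha\in(0,1]$.

\begin{algorithm}[ht]
\caption{Playing one block in batches}\label{alg:block}
\begin{algorithmic}[1]
\WHILE{the block has not ended}
\STATE Let $I$ be the shortest prefix of the remaining list with $\cZ(I)\not\subseteq\alpha\cZ$. If there is none, let $I$ be the whole remaining list. Let $I'$ be $I$ without its last entry.
\STATE Give the entries of $I'$ independent uniform labels in $[0,1]$.
\FOR{$i=0,\dots,\lceil\log_2T\rceil$}
\STATE In one batch, play the unplayed entries of $I'$ that have label at most $2^i/T$ and precede every alarm seen in this block.
\ENDFOR
\STATE If no alarm was seen, play the last entry of $I$ in its own batch.
\STATE End the block at its first alarm or closing round, if one was reached. Otherwise set $\cZ\gets\cZ+\cZ(I)$ and remove $I$ from the list.
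\ENDWHILE
\end{algorithmic}
\end{algorithm}

\subsection{Fixing the Grid}\label{sec:grid}
The batches above have adaptive lengths. To fix them in advance, use the grid $t_0=0$, $t_{k+1}=t_k+\max\{1,\lfloor\gamma t_k\rfloor\}$. When the algorithm asks for an update at time $t$, it waits for the next grid point. In each waiting round it reuses the decision rule of a uniformly random round among the first $t$, and it discards what it sees.

\texttt{B-SIM} is \texttt{RS-SIM} with its blocks played by Algorithm~\ref{alg:block}, placed on this grid. For i.i.d.\ contexts, we place the variant of Remark~\ref{rem:blind} on the grid instead.

\begin{theorem}[Regret of \texttt{B-SIM}]\label{thm:batch}
Let $\epsilon\in(0,1]$. With the parameters given in Appendix~\ref{app:batch}, the following hold for every algorithm $\A$ and every $\ts\in\cB$.
\begin{enumerate}
\item[(a)] For any fixed arm set, \texttt{B-SIM} uses $\tilde O((Kd)^{23}/\epsilon^{10})$ predetermined batches, and
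\[R_T(\texttt{B-SIM})\le(1+\epsilon)R_T(\A)+\tilde O\big((Kd)^{22}/\epsilon^8\big).\]
\item[(b)] For i.i.d.\ arm sets, it uses $\tilde O(\kappa(Kd)^{22}/\epsilon^9)$ predetermined batches, and
\[R_T(\texttt{B-SIM})\le(1+\epsilon)R_T(\A)+2.\]
\end{enumerate}
\end{theorem}

\textbf{Proof Sketch:} In Algorithm~\ref{alg:block}, the inclusion $\cZ(I')\subseteq\alpha\cZ$ bounds the wasted regret by $\alpha$ times the past regret, up to linearization errors. The random labels keep these errors small. Each enlargement of $\cZ$ multiplies its volume by at least $1+\alpha$, which limits the number of batches. Each wait multiplies the expected regret by at most $1+\gamma$. The full proof is in Appendix~\ref{app:batch}.

\begin{corollary}
Fix $K$, $d$, $S$, a reward vector, an arm set and any $\Theta\subseteq\cB$. If the sequential minimax regret over $\Theta$ is at least a positive power of $T$, then $\mathrm{polylog}(T)$ predetermined batches attain it up to a factor $1+o(1)$. The same holds for the optimal Bayes regret under any prior on $\cB$.
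\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:batch}(a) with $\epsilon=1/\log T$ to an algorithm within $1$ of optimal.
\end{proof}

\begin{remark}
Existing guarantees transfer in the same way. For example, the leading term $\tilde O(\|\rho\|d\sqrt{KT/\kappa_*})$ of \cite{boudart} for finite arm sets is attainable in batches. Here $\|\rho\|^2/\kappa_*$ is the reward variance at an optimal arm. Whenever an arm set admits a sequential bound with no exponential dependence on $S$ in any term, it also admits such a batched bound.
\end{remark}

\subsection{Using $\tilde O(Kd)$ Batches}
\texttt{B-RESTART} accepts a polynomial factor in the regret in return for far fewer batches. It uses $\eta=1/(10rL)$, $k=\lceil64D\beta/\eta^2\rceil$, and at most $8J$ phases. Each phase has three steps.
\begin{enumerate}
\item Restart $\A$ with fresh randomness and its own clock, and run a single block with $Z=0$.
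\item In one batch, replay every round of that block $k$ times.
\item Update $\cC$.
\end{enumerate}
It stops after $T$ rounds in total, and plays arbitrarily if the phases run out. Sections~\ref{sec:locate} and~\ref{sec:grid} turn it into a batched algorithm.

\begin{theorem}[Regret of \texttt{B-RESTART}]\label{thm:few}
For any fixed arm set, \texttt{B-RESTART} uses $O(Kd\log^3(2ST))$ predetermined batches. For every algorithm $\A$ and every $\ts\in\cB$,
\[R_T(\texttt{B-RESTART})\le\tilde O\big((Kd)^5\big)\,\big(R_T(\A)+1\big).\]
\end{theorem}

\textbf{Proof Sketch:} A single block has so little load that its regret is at most about $2R_T(\A)$, even without correction. With probability at least $1/2$, replaying it gives enough evidence for a cut. The full proof is in Appendix~\ref{app:batch}.

\section{Lower Bound on the Number of Updates}

\begin{theorem}\label{thm:lower}
Let $T\ge K\ge2$, $\ell=\lceil\log_2(8KT^2)\rceil$ and $d\ge4\ell+1$. There are a finite arm set, a reward vector, and a finite set $\Theta$ of parameters of norm at most $2d\sqrt K\log(8KT^2)$, with the following properties.
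\begin{enumerate}
\item One sequential algorithm has $R_T\le Kd$ for every $\ts\in\Theta$.
\item Every batched or rarely switching algorithm with $M<(K-1)\lfloor(d-1)/4\rfloor/\ell$ updates has $R_T\ge T/2$ for some $\ts\in\Theta$.
\end{enumerate}
\end{theorem}

On these instances, Theorem~\ref{thm:few} gives regret $\mathrm{poly}(Kd,\log T)$ with $\tilde O(Kd)$ batches. The horizon may be superpolynomial in $Kd$, so the batch count of Theorem~\ref{thm:few} is optimal up to logarithmic factors.

\textbf{Proof Sketch:} The parameter encodes a password of order $Kd$ bits, and the outcome reports whether a guessed prefix is correct. Only the complete password earns a reward. A sequential learner finds one bit per round, whereas a list of at most $T$ guesses reveals only $O(\log T)$ new bits. The full proof is in Appendix~\ref{app:lower}.

\section{Conclusions and Future Work}
In MNL bandits, polylogarithmically many updates suffice to reproduce the behavior of any sequential algorithm. The number of batches needed to compete with every algorithm up to polynomial factors is $\tilde\Theta(Kd)$.

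Three questions remain. We do not know whether $\tilde O(Kd)$ batches suffice for a constant-factor loss. We have not removed $\kappa$ from the batch count for i.i.d.\ contexts. Finally, our lower bound uses a structured set $\Theta$, and fewer batches may suffice for the minimax regret over the whole ball $\cB$.

\begin{thebibliography}{99}\small
\bibitem{aps} Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\bibitem{abeille} M. Abeille, L. Faury, C. Calauz\`enes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
\bibitem{adusumilli} K. Adusumilli. Risk and optimal policies in bandit experiments. \emph{Econometrica}, 2025.
\bibitem{amani} S. Amani, C. Thrampoulidis. UCB-based algorithms for multinomial logistic regression bandits. NeurIPS, 2021.
\bibitem{bv} D. Bertsimas, S. Vempala. Solving convex programs by random walks. \emph{J. ACM}, 2004.
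\bibitem{boudart} P. Boudart, P. Gaillard, A. Rudi. Enjoying non-linearity in multinomial logistic bandits: a minimax-optimal algorithm. arXiv:2507.05306.
\bibitem{burke} P. J. Burke. The output of a queuing system. \emph{Operations Research}, 1956.
\bibitem{dr} C. Dwork, A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. 2014.
\bibitem{gao} Z. Gao, Y. Han, Z. Ren, Z. Zhou. Batched multi-armed bandits problem. NeurIPS, 2019.
\bibitem{han} Y. Han et al. Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
\bibitem{joulani} P. Joulani, A. Gy\"orgy, C. Szepesv\'ari. Online learning under delayed feedback. ICML, 2013.
\bibitem{kls} R. Kannan, L. Lov\'asz, M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 1995.
\bibitem{kolnogorov} A. V. Kolnogorov. Batch data processing and Gaussian two-armed bandit. arXiv:1704.03631.
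\bibitem{lee-a} J. Lee, S.-Y. Yun, K.-S. Jun. Improved regret bounds of (multinomial) logistic bandits via regret-to-confidence-set conversion. AISTATS, 2024.
\bibitem{lee-b} J. Lee, S.-Y. Yun, K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. NeurIPS, 2024.
\bibitem{mgs} S. P. Midigeshi, T. Goyal, G. Sinha. Achieving limited adaptivity for multinomial logistic bandits. arXiv:2508.03072.
\bibitem{murray} I. Murray, Z. Ghahramani, D. MacKay. MCMC for doubly-intractable distributions. UAI, 2006.
\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity}, 1994.
\bibitem{oy} N. O'Connell, M. Yor. Brownian analogues of Burke's theorem. \emph{Stochastic Process. Appl.}, 2001.
\bibitem{perchet} V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. \emph{Ann. Statist.}, 2016.
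\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 1994.
\bibitem{provodin} D. Provodin, P. Gajane, M. Pechenizkiy, M. Kaptein. The impact of batch learning in stochastic linear bandits. ICDM, 2022.
\bibitem{raghavan} M. Raghavan, A. Slivkins, J. Wortman Vaughan, Z. S. Wu. The externalities of exploration and how data diversity helps exploitation. COLT, 2018.
\bibitem{ruan} Y. Ruan, J. Yang, Y. Zhou. Linear bandits with limited adaptivity and learning distributional optimal design. STOC, 2021.
\bibitem{sawarni} A. Sawarni, N. Das, S. Barman, G. Sinha. Generalized linear bandits with limited adaptivity. NeurIPS, 2024.
\bibitem{younes} L. Younes. Estimation and annealing for Gibbsian fields. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 1988.
\bibitem{yuoh} S. Yu, M. Oh. Practical and optimal algorithm for linear contextual bandits with rare parameter updates. ICML, 2026.
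\bibitem{zs} Y.-J. Zhang, M. Sugiyama. Online (multinomial) logistic bandit: improved regret and constant computation cost. NeurIPS, 2023.
\bibitem{zjz} Z. Zhang, X. Ji, Y. Zhou. Almost optimal batch-regret tradeoff for batch linear contextual bandits. arXiv:2110.08057.
\end{thebibliography}

\appendix

\section{Rarely Switching Simulation Algorithm: \texttt{RS-SIM}}\label{app:rs}

\subsection{Notations}
For a sufficiently small absolute constant $c>0$, set
\begin{equation}\label{eq:params}
\epsilon_0=\frac\epsilon J,\qquad \sigma=\frac{4r\sqrt L}{\epsilon_0},\qquad \zeta=3\sigma\sqrt{DL},\qquad \eta=\frac{c\,\epsilon_0}{\sigma^2\zeta L^2D\beta},\qquad B=\Big\lceil\frac{122D\beta}{\eta^2}\Big\rceil.
\end{equation}
Then $1/\eta=\tilde O(D^{19/2}/\epsilon^4)$ and $JB=\tilde O(D^{22}/\epsilon^8)$. We will use
\[L\ge4,\qquad e^{-L}\le\frac{\delta}{64T^3},\qquad r\le\zeta,\qquad \zeta\eta\le\frac1{10},\qquad 1\le B\eta^2\le123D\beta.\]
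Within a phase we use the following notation.
\begin{enumerate}
\item $p_\star=p_{\ts}$, $\ \zs=5\Sigma^{-1/2}(\ts-\theta_0)$, and $q(x)=p_\star(G(x)^c\mid x)$.
\item $\pi_\star=\pi_{\zs}$, which is $p_\star$ conditioned on $G(x)$.
\item $\xi(x,y)=s(x,y)-\E_{\pi_\star}s(x,\cdot)$ and $m(x)=\E_{\pi_\star}\|\xi\|^2$. On $G(x)$ we have $\|\xi\|\le2\eta$.
\item $\psi_x(u)=\log\E_{\pi_\star}e^{u^\top\xi}\ge0$, so that $\pi_{\zs+u}=\pi_\star\exp(u^\top\xi-\psi_x(u))$.
\item $U_b$ is the value of $Z-\zs$ during block $b$.
\item $W_b=\sum\xi(x_t,y_t)$, $\ F_b=\sum\xi(x_t,\tilde y_t)$ and $\Psi_b=\sum\psi_{x_t}$, summed over the quiet rounds of block $b$.
\end{enumerate}
Blocks after the horizon are empty. In this notation, \emph{Step 10} reads
\begin{equation}\label{eq:update}
U_{b+1}=U_b+\sigma^2(W_b-F_b).
\end{equation}

We condition on the internal randomness of $\A$ and of the adversary. Since the adversary is outcome-blind, $\X_t$ and $x_t$ are then functions of the fed outcomes $\tilde y_1,\dots,\tilde y_{t-1}$. Let $P$ be the law of the fed outcomes when $\A$ runs sequentially, that is, when $\tilde y_t\sim p_\star(\cdot\mid x_t)$.

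A non-closing round is quiet exactly when $\tilde y_t\in G(x_t)$. Hence, given the test points, the ends of the blocks and of the phase are stopping times of the fed sequence alone.

\begin{proof}[Proof of Theorem~\ref{thm:rs}]
There are at most $JB+1$ updates by construction.

We first show that the phases rarely run out. Within a phase, $\exp(\#\text{alarms}-2\sum q(x_t))$ is a supermartingale, because $1+(e-1)q\le e^{2q}$. There are at most $T$ phases. So, with probability at least $1-Te^{-L}$, every phase has at most $2\sum q(x_t)+L$ alarms. Assume this, and assume the event $\cE$ of Lemma~\ref{lem:conf}.

Suppose a phase ends before round $T$ and is not a cut. By Lemma~\ref{lem:load}(ii), at most $56D\beta/\eta^2$ of its blocks end in a closing round, and at most $64D\beta/\eta^2+L\le65D\beta/\eta^2$ end in an alarm. The total is less than $B$, a contradiction. Since there are at most $J-1$ cuts, round $T$ is reached within $J$ phases.

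Now let $V_0=\E_Pf$, and let $V_j$ be the $P$-conditional expectation of $f$ given a prefix, evaluated at the outcomes fed up to the end of phase $j$. Let $I_0=1$, and let $I_j$ indicate that $\ts\in\cC$ at the start of each of the first $j$ phases. Lemma~\ref{lem:phase} and optional stopping under $P$ give
\[\E[V_jI_j]\le e^{\epsilon_0}\,\E[V_{j-1}I_{j-1}]+11Te^{-L}.\]
Iterate up to $j=\min\{J,T\}$. On the events assumed above, $V_jI_j=f$ at this index. Therefore
\[\E f\le e^\epsilon\E_Pf+11eT^2e^{-L}+(T+1)e^{-L}\le e^\epsilon\E_Pf+\delta.\]
Averaging over the internal randomness proves the inequality. For the regret bound, let $f$ be the sum of the per-round gaps divided by $T$.
\end{proof}

\subsection{Supporting Lemmas for Theorem~\ref{thm:rs}}
The first two lemmas hold for any rule for choosing arms and any $\eta\le1$.

\begin{lemma}\label{lem:conf}
There is an event $\cE$ of probability at least $1-e^{-L}$ on which $\ts\in\cK_t$ for all $t\le T$, $\ts\in\cC$ at all times, and there are at most $J-1$ cuts. Also, $\|\zs\|\le r$ whenever $\ts\in\cC$.
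\end{lemma}
\begin{proof}
Let $a=1/(4ST)$ and $N(\theta)=(1-a)\theta+a\cB$. For $\theta\in\cB$, this set contains $\theta$, lies in $\cB$, and has volume $a^D\vol(\cB)$. Since $\cL_t$ is $2T$-Lipschitz, it stays within $1$ of $\cL_t(\theta)$ on $N(\theta)$.

The average of $\exp(\cL_t(\theta)-\cL_t(\ts))$ over $\theta\in\cB$ is a nonnegative martingale of mean one. By Ville's inequality, it never exceeds $e^L$ on an event $\cE$ of probability at least $1-e^{-L}$. Restricting the average to $N(\hat\theta)$, where $\hat\theta$ maximizes $\cL_t$ on $\cB$, gives
\[\textstyle\max_\cB\cL_t-\cL_t(\ts)\le L+1+D\log(4ST)\le\beta-1.\]
So $N(\ts)\subseteq\cK_t$ for all $t\le T$, and hence $N(\ts)\subseteq\cC$ at all times.

At a cut, some halfspace contains a test point and misses $\cK_t$. By Lemma~\ref{lem:geom}, it contains at least a fraction $1/e-1/5>1/6$ of $\cC$. The number of cuts is therefore at most $D\log(4ST)/\log(6/5)<2DL\le J$. The last claim follows from Lemma~\ref{lem:geom}, since $5(D+1)\le r$.
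\end{proof}

\begin{lemma}\label{lem:load}
(i) For every arm, $p_{\theta_0}(G(x)^c\mid x)\le7v(x)/\eta^2$. In a non-closing round, $G(x)$ is nonempty and $\E_{\pi_0}\|s\|^2\le14v(x)$. A block has at most $\kappa/4$ non-closing rounds in which $G(x)$ omits an outcome.

(ii) If a phase ends at time $t$, is not a cut, and $\ts\in\cK_t$, then
\[\sum_{\tau\le t}v(x_\tau)\le2D\beta,\qquad \sum_{\tau\le t}q(x_\tau)\le32D\beta/\eta^2.\]
\end{lemma}
\begin{proof}
(i) We have $\min\{a^2,1\}\le7(e^{a/2}-1)^2$ for real $a$, and $\E_{p_{\theta_0}}(e^{s_i/2}-1)^2=h_x^2(\theta_0,\theta_i)$. Hence $\E_{p_{\theta_0}}\min\{\|s\|^2,1\}\le7v(x)$, and Markov's inequality gives the first claim.

In a non-closing round $v(x)\le\eta^2/28$, so $p_{\theta_0}(G(x)\mid x)\ge3/4$. This gives the second claim. If $G(x)$ omits an outcome, then $v(x)\ge\eta^2/(7\kappa)$. The non-closing rounds of a block have total load at most $\eta^2/28$, which gives the third claim.

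(ii) For $\theta,\theta'\in\cK_t$, the midpoint satisfies $p_{(\theta+\theta')/2}=\sqrt{p_\theta p_{\theta'}}\big/\big(1-\tfrac12h_x^2(\theta,\theta')\big)$. Therefore
\[\frac12\sum_{\tau\le t}h_{x_\tau}^2(\theta,\theta')\le\cL_t\Big(\frac{\theta+\theta'}2\Big)-\frac{\cL_t(\theta)+\cL_t(\theta')}2\le\beta.\]
Applying this to the pairs $(\theta_0,\theta_i)$ bounds $\sum v$. The inequality $a\le2b+2(\sqrt a-\sqrt b)^2$ and part (i) give $q(x)\le14v(x)/\eta^2+2h_x^2(\ts,\theta_0)$. Thus $\sum q\le28D\beta/\eta^2+4\beta\le32D\beta/\eta^2$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\zeta\ge1$ and $\eta$ be any numbers with $\|\zs\|\le\zeta$ and $\zeta\eta\le1/10$.
\begin{enumerate}
\item[(i)] The sum of $m(x_t)$ over the non-closing rounds of a block is at most $\eta^2$.
\item[(ii)] For $\|u\|\le2\zeta$, we have $|\pi_{\zs+u}/\pi_\star-1|\le4\eta\|u\|\le1$ on $G(x)$, and $\|\nabla\psi_x(u)\|\le2\|u\|m(x)$.
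\item[(iii)] Given the past at the start of block $b$, if $\|U_b\|\le\zeta$, then with probability at least $1-4e^{-L}$ all partial sums of $W_b$ and $F_b$ have norm at most $3\eta L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\|s\|\le\eta$ on $G(x)$,
\begin{equation}\label{eq:ratio}
\pi_z/\pi_{z'}\le\exp(2\eta\|z-z'\|).
\end{equation}
So $m(x)\le\E_{\pi_\star}\|s\|^2\le2\E_{\pi_0}\|s\|^2\le28v(x)$, which gives (i). The first part of (ii) follows from \eqref{eq:ratio}. For the second part, $\nabla\psi_x(0)=0$ and $\|\nabla^2\psi_x(u)\|\le\E_{\pi_{\zs+u}}\|\xi\|^2\le2m(x)$.

For (iii), in each round first reveal whether it is quiet, and then reveal its outcomes. Given that it is quiet, $y_t\sim\pi_\star$ and $\tilde y_t\sim\pi_{\zs+U_b}$. So the partial sums of $W_b$ and of $F_b-\nabla\Psi_b(U_b)$ are martingales. Their increments have norm at most $2\eta$, and their total conditional second moments are at most $2\eta^2$.

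By Lemma~\ref{lem:pinelis}, both stay below $2\eta\sqrt L+4\eta L/3\le7\eta L/3$ with probability at least $1-4e^{-L}$. The partial sums of $\nabla\Psi_b(U_b)$ have norm at most $2\zeta\eta^2\le\eta/5$.
\end{proof}

For the next two lemmas, condition on the history before a phase. Let $\varphi$ be the density of $N(0,\sigma^2I_D)$. Let $Q_b$ be the joint law, under \texttt{RS-SIM}, of $U_1$, the fed outcomes of the first $b$ blocks, and the real outcomes of their quiet rounds.

\begin{lemma}[Time reversal]\label{lem:reverse}
There is a law $P_b$ on the same space under which the fed outcomes follow $P$ and $U_{b+1}\sim N(0,\sigma^2I_D)$. The log-likelihood ratio $\Gamma_b=\log(dQ_b/dP_b)$ equals
\begin{equation}\label{eq:llr}
\Gamma_b=\Gamma_0+\sum_{i=1}^b\Big[\frac{\sigma^2}2\big(\|F_i\|^2-\|W_i\|^2\big)+\Psi_i(U_{i+1})-\Psi_i(U_i)\Big],\qquad \Gamma_0=\log\frac{\varphi(U_1+\zs)}{\varphi(U_1)}.
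\end{equation}
\end{lemma}
\begin{proof}
Draw the fed outcomes from $P$ until block $b$ ends. This determines the arms and the quiet rounds. Independently draw $U_{b+1}$ from $\varphi$. Then, for $i=b,\dots,1$, draw $y_t\sim\pi_{\zs+U_{i+1}}(\cdot\mid x_t)$ for each quiet round of block $i$, and set $U_i=U_{i+1}-\sigma^2(W_i-F_i)$. This defines $P_b$, and \eqref{eq:update} holds under it.

For fixed outcomes, the map $U_{b+1}\mapsto U_1$ is a translation, so its Jacobian is one. A round that is not quiet contributes $p_\star(\tilde y_t\mid x_t)$ to both densities. A quiet round of block $i$ contributes $(1-q)\pi_\star(y_t)\pi_{\zs+U_i}(\tilde y_t)$ to $Q_b$, and $(1-q)\pi_\star(\tilde y_t)\pi_{\zs+U_{i+1}}(y_t)$ to $P_b$. The Gaussian factors are $\varphi(U_1+\zs)$ and $\varphi(U_{b+1})$. Thus
\[\Gamma_b=\Gamma_0+\sum_{i=1}^b\Big[\frac{\|U_{i+1}\|^2-\|U_i\|^2}{2\sigma^2}+U_i^\top F_i-U_{i+1}^\top W_i-\Psi_i(U_i)+\Psi_i(U_{i+1})\Big].\]
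By \eqref{eq:update}, the first term in the bracket equals $\frac12(U_i+U_{i+1})^\top(W_i-F_i)$. The first three terms therefore sum to
\[-\tfrac12(U_{i+1}-U_i)^\top(W_i+F_i)=\tfrac{\sigma^2}2\big(\|F_i\|^2-\|W_i\|^2\big).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:phase}
If $\ts\in\cC$, then every $[0,1]$-valued function $V$ of the fed outcomes of the phase satisfies
\[\E_{Q_B}V\le e^{\epsilon_0}\E_PV+11Te^{-L}.\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:reverse}, it suffices to show $Q_B(\Gamma_B>\epsilon_0)\le11Te^{-L}$. Write $\Lambda=B\eta^2$. Only blocks $b\le T$ can be nonempty. We exclude four events.

\emph{(1) The initial draw.} We have $\Gamma_0=(\|\zs\|^2-2Z^\top\zs)/(2\sigma^2)$, with $Z\sim N(0,\sigma^2I_D)$ and $\|\zs\|\le r$. By Gaussian concentration, except with probability $2e^{-L}$,
\[\Gamma_0\le\frac{r^2}{2\sigma^2}+\frac{r\sqrt{2L}}\sigma\le\frac{\epsilon_0}2,\qquad \|U_1\|\le r+\sigma(\sqrt D+\sqrt{2L})\le\zeta.\]

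\emph{(2) Partial sums.} Except with probability $4Te^{-L}$, the conclusion of Lemma~\ref{lem:block}(iii) holds in every block with $\|U_b\|\le\zeta$.

\emph{(3) Quadratic terms.} Consider a quiet round $t$ of block $b$. Let $W,F$ be the partial sums before it, and write $\xi=\xi(x_t,y_t)$ and $\tilde\xi=\xi(x_t,\tilde y_t)$. If $\|U_b\|\le\zeta$ and $\|W\|,\|F\|\le3\eta L$, put
\[X_t=2F^\top\tilde\xi+\|\tilde\xi\|^2-2W^\top\xi-\|\xi\|^2,\]
which is the increment of $\|F\|^2-\|W\|^2$. In all other rounds put $X_t=0$.

Use the filtration from Lemma~\ref{lem:block}. By part (ii) of that lemma, the conditional mean of $X_t$ in the first case is
\[2F^\top\nabla\psi_{x_t}(U_b)+\big(\E_{\pi_{\zs+U_b}}-\E_{\pi_\star}\big)\|\xi\|^2\le(12\eta L\zeta+4\eta\zeta)\,m(x_t).\]
Also $|X_t|\le7\eta L(\|\xi\|+\|\tilde\xi\|)$. So $|X_t|\le C\eta^2L$, and its conditional second moment is at most $C\eta^2L^2m(x_t)$. The sum of $m(x_t)$ over the quiet rounds of the phase is at most $\Lambda$. By Lemma~\ref{lem:pinelis}, except with probability $2e^{-L}$, all partial sums of the $X_t$ are at most
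\[C\big(\zeta\eta L\Lambda+\eta L\sqrt{\Lambda L}+\eta^2L^2\big)\le C\zeta\eta L^2\Lambda.\]

\emph{(4) Escape of $U$.} Under $P_b$, the vector $U_{b+1}$ is exactly Gaussian. Changing measure gives
\[Q_b\big(\Gamma_b\le\epsilon_0,\ \|U_{b+1}\|>\zeta\big)\le e\,P_b\big(\|U_{b+1}\|>\zeta\big)\le e\cdot e^{-L}.\]
We exclude these events for all $b\le\min\{B,T\}$.

The excluded events have total probability at most $(4+4T+eT)e^{-L}\le11Te^{-L}$. Outside them we argue by induction on $b$. Suppose $\|U_1\|,\dots,\|U_b\|\le\zeta$. By (2), $\|U_{i+1}-U_i\|\le6\sigma^2\eta L\le\zeta$ for $i\le b$. Lemma~\ref{lem:block}(i) and (ii) then give
\[|\Psi_i(U_{i+1})-\Psi_i(U_i)|\le4\zeta\eta^2\cdot6\sigma^2\eta L.\]
Substituting this, (1) and (3) into \eqref{eq:llr} yields
\[\Gamma_b\le\frac{\epsilon_0}2+C\sigma^2\zeta\eta L^2\Lambda\le\epsilon_0,\]
because $\Lambda\le123D\beta$ and $c$ is small. By (4), $\|U_{b+1}\|\le\zeta$, so the induction continues. Empty blocks do not change $\Gamma_b$. Hence $\Gamma_B\le\epsilon_0$.
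\end{proof}

\section{Batched Simulation Algorithms: \texttt{B-SIM} and \texttt{B-RESTART}}\label{app:batch}

\subsection{Notations}
We keep the notation of Appendix~\ref{app:rs}, with $\delta=1/T$. For a fixed arm set, let $\mu^\star=\sup_x\mu(x)$ and $\Delta(x)=\mu^\star-\mu(x)$.

The \emph{underlying run} is the run with wasted and waiting rounds deleted. Only its outcomes enter $\cK_t$. Let $R_{\rm blk}$ be the sum of $\Delta$ over the rounds of its blocks. The real run is stopped after $T$ rounds. Gaps are nonnegative, so stopping can only lower the regret.

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Run \texttt{RS-SIM} with accuracy $\epsilon'=\epsilon/6$, and let $n=JB+1$. By Theorem~\ref{thm:rs}, the underlying run has regret at most $e^{\epsilon'}R_T(\A)+1$.

(a) Apply Lemma~\ref{lem:locate} with $\alpha=\epsilon'/n$. The complement of $\cE$ contributes at most $Te^{-L}\le1$ to the regret. We obtain $O(nDL^2/\epsilon)$ adaptive batches and regret at most $(1+\epsilon')e^{\epsilon'}R_T(\A)+O(nL)$. Lemma~\ref{lem:grid}, with accuracy $\epsilon'$, gives a grid of size $O(nDL^3/\epsilon^2)$ and multiplies the regret by at most $e^{\epsilon'}$. Finally, $e^{3\epsilon'}\le1+\epsilon$.

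(b) The variant of Remark~\ref{rem:blind} makes at most $(1+\kappa/4)n$ updates. Lemma~\ref{lem:grid} gives a grid of size $O(\kappa nL/\epsilon)$ and regret at most $e^{\epsilon'}(e^{\epsilon'}R_T(\A)+1)\le(1+\epsilon)R_T(\A)+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
\emph{Regret of a block.} Suppose $\ts\in\cC$. Lemma~\ref{lem:block} applies with $\zeta=r$ and $U_1=-\zs$. The likelihood ratio of the block's fed outcomes with respect to $P$ is
\[\prod_{t\text{ quiet}}\frac{\pi_0(\tilde y_t\mid x_t)}{\pi_\star(\tilde y_t\mid x_t)}=\exp\big(-F_1^\top\zs-\Psi_1(-\zs)\big)\le e^{r\|F_1\|}.\]
Except with probability $4e^{-L}$, this is at most $e^{3r\eta L}<2$. Under $P$, the block is an initial part of a run of $\A$. Averaging over the fresh randomness of $\A$, the block has expected regret at most $2R_T(\A)+4Te^{-L}\le2R_T(\A)+1$.

\emph{Number of phases.} Call a phase \emph{unlucky} if its block ends in an alarm while the sum of $q(x_t)$ over the block is at most $1/2$. Given the past, this has probability at most
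\[\E\sum_tq(x_t)\,\mathbf 1\Big\{\sum_{\tau\le t}q(x_\tau)\le\frac12\Big\}\le\frac12,\]
where both sums run within the block.

Any other phase that ends before round $T$ has $\sum v>\eta^2/28$ or $\sum q>1/2$ over its block. After $k$ replays, one of the bounds of Lemma~\ref{lem:load}(ii) fails, so on $\cE$ the phase is a cut. Running out of phases on $\cE$ therefore requires more than $7J$ unlucky phases among $8J$. By the Azuma--Hoeffding inequality, this has probability at most $e^{-9J/4}\le e^{-L}$.

\emph{Conclusion.} We have $\E[R_{\rm blk}\mathbf 1_\cE]\le8J(2R_T(\A)+1)$. Since $k=O(D^4L^3)$, the underlying run has regret at most
\[8J(k+1)(2R_T(\A)+1)+2Te^{-L}=O(D^5L^4)\,(R_T(\A)+1).\]
Lemma~\ref{lem:locate}, with $n=8J+1$ and $\alpha=1$, adds $O(D^2L^3)(R_T(\A)+1)$ to the regret and uses $O(DL^2)$ batches. Lemma~\ref{lem:grid}, with accuracy $1$, gives a grid of size $O(DL^3)$ at the cost of a factor $e$.
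\end{proof}

\subsection{Supporting Lemmas for Theorems~\ref{thm:batch} and~\ref{thm:few}}

\begin{lemma}\label{lem:locate}
Suppose $r\eta\le1/10$, and the underlying run has at most $T$ rounds, $n$ blocks and $n$ other batches. Playing its blocks by Algorithm~\ref{alg:block} does not change its law and uses $O((n+DL/\alpha)L)$ adaptive batches. The sum $R_{\rm waste}$ of the gaps of wasted entries satisfies
\[\E[R_{\rm waste}\mathbf 1_\cE]\le n\alpha\,\E[R_{\rm blk}\mathbf 1_\cE]+O\big((1+n\alpha)nL\big).\]
\end{lemma}
\begin{proof}
Draw a real outcome for every entry of the list in advance. Whatever the labels, each entry up to and including the first alarm is played exactly once. So the underlying run keeps its law.

\emph{Number of batches.} If an iteration does not end the block, then $\cZ(I)$ contains a point $a\notin\alpha\cZ$. Since $\cZ$ is symmetric and convex, its chords parallel to $a$ have length at most $2\|a\|/\alpha$. Adding $[-a,a]$ lengthens each of them by $2\|a\|$. Hence $\vol(\cZ+\cZ(I))\ge(1+\alpha)\vol(\cZ)$.

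We have $\|g\|\le1$ and $\|w\|\le4S$, so $\cZ$ stays in the ball of radius $5ST$. There are thus at most $(D+2)\log(15S^2T)/\log(1+\alpha)=O(DL/\alpha)$ such iterations. At most $n$ iterations end a block, and each iteration uses $O(L)$ batches.

\emph{Linearizing the gap.} Let $u=(\mu^\star,-1,-\ts)$, so that $\|u\|\le3S$. We claim that on $\cE$, every non-closing entry satisfies
\begin{equation}\label{eq:linear}
|\Delta(x)-u^\top w(x)|\le q(x)+14r^2v(x).
\end{equation}
Put $H(\lambda)=\E_{\pi_{\lambda\zs}}\rho_y$ for $\lambda\in[0,1]$. Then $|\mu(x)-H(1)|\le q(x)$ and $H'(0)=g(x)^\top(\ts-\theta_0)$. So $u^\top w(x)=\mu^\star-H(0)-H'(0)$. With $X=s^\top\zs$ and expectations under $\pi_{\lambda\zs}$,
\[|H''(\lambda)|=\big|\E[(\rho_y-\E\rho_y)(X-\E X)^2]\big|\le r^2\,\E\|s\|^2\le28r^2v(x),\]
by \eqref{eq:ratio} and Lemma~\ref{lem:load}(i). Taylor's theorem proves \eqref{eq:linear}.

Let $Y$ be the sum of the right side of \eqref{eq:linear} over all non-closing entries that are played, wasted or not. On $\cE$, at all times,
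\[\max_{a\in\cZ}u^\top a=\frac{\|u\|}{3S}+\sum_{x\text{ added to }\cZ}|u^\top w(x)|\le1+R_{\rm blk}+Y.\]
The wasted entries of a block lie in a single set $I'$, and $\cZ(I')\subseteq\alpha\cZ$. So their values $|u^\top w|$ sum to at most $\alpha(1+R_{\rm blk}+Y)$. Using \eqref{eq:linear} again,
\[R_{\rm waste}\le n\alpha(1+R_{\rm blk}+Y)+Y\qquad\text{on }\cE.\]

\emph{The error term.} It remains to show $\E Y=O(nL)$. The terms $14r^2v(x)$ sum to at most $r^2\eta^2/2\le1$ per list. Each entry is chosen for play before its outcome is seen. So the expected sum of $q(x)$ equals the expected number of alarms seen, counting wasted ones.

Fix the outcomes of a list, and consider the $j$-th alarm position in $I'$. It is never played if an earlier alarm position becomes eligible at an earlier stage. Indeed, that position is then either played or already behind a known alarm.

So the $j$-th position is played only if its label is at most $1/T$, or is less than twice the label of each of the $j-1$ earlier alarm positions. This has probability at most $1/T+2/j$. Summing over $j\le T$, and allowing one alarm for the last entry of $I$, gives $O(L)$ expected alarms per block.
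\end{proof}

\begin{lemma}\label{lem:grid}
Suppose the arm sets are fixed or i.i.d. Suppose an algorithm makes at most $n$ updates, at times chosen without looking at unread outcomes. For $\epsilon\in(0,1]$ and $\gamma=\epsilon/n$, the construction of Section~\ref{sec:grid} uses $O(n\epsilon^{-1}\log(2T))$ predetermined batches and multiplies the regret by at most $e^\epsilon$.
\end{lemma}
\begin{proof}
The grid has $O(\gamma^{-1}\log(2T))$ points up to $T$, and a wait that starts at time $t$ lasts at most $\gamma t$ rounds.

The decision rule of a round is a map from arm sets to arms, determined before that round's arm set is drawn. Define its \emph{cost} as its expected gap on a fresh arm set. The regret equals the expected total cost. Waiting rounds do not affect the law of the underlying run.

Let $a_i$ be the expected cost of the $i$-th interval of the underlying run. Let $c_0=0$, and let $c_i$ be the expected total cost at the end of the $i$-th wait. Given the past at the start of a wait, each waiting round has expected cost equal to the average cost of the first $t$ rounds. So $c_i\le(1+\gamma)(c_{i-1}+a_i)$, and $c_n\le e^\epsilon\sum_ia_i$.
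\end{proof}

\section{Lower Bound on the Number of Updates}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor(d-1)/4\rfloor\ge\ell$, $\ n=(K-1)m$ and $\lambda=\log(8KT^2)$. Outcome $K$ has reward $1$, and all other outcomes have reward $0$.

\emph{Instances.} A password is a string $\omega=\omega_1\cdots\omega_{K-1}$ of $n$ bits, with each $\omega_i\in\{0,1\}^m$. Put $\omega_0=0^m$. An arm is a pair $(a,g)$, where $a\in\{0,1\}^m$ and $g$ is a bit string of length $|g|\le m$.

The feature vector of an arm has one constant coordinate and two indicator coordinates for each position of $a$ and of $g$. Both indicators are zero at positions beyond the end of $g$. We pad the vector with zeros to dimension $d$ and divide it by $\sqrt{2m+1}$.

For $1\le i\le K$, let $N_i$ be the number of positions where $a$ differs from $\omega_{i-1}$. If $i<K$, add the number of positions where $g$ differs from the first $|g|$ bits of $\omega_i$. Give outcome $i$ the logit $\lambda(1-2N_i)$. This is linear in the features, with at most $2m+1$ nonzero coefficients, each of size at most $2\lambda\sqrt{2m+1}$. So the parameter has norm at most $2\lambda d\sqrt K$.

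Let $\Theta$ consist of the parameters for which $\omega_0,\dots,\omega_{K-1}$ are distinct. Say that $i$ \emph{matches} an arm if $N_i=0$. The \emph{ideal answer} is the smallest matching $i$, or $0$ if there is none. On $\Theta$, at most one $i$ matches. Each outcome then differs from the ideal answer with probability at most $Ke^{-\lambda}=1/(8T^2)$.

\emph{Sequential algorithm.} Knowing $\omega_{i-1}$ and a proper prefix $g$ of $\omega_i$, play $(\omega_{i-1},g0)$. The ideal answer is $i$ exactly when the next bit is $0$. After $n$ such rounds, play $(\omega_{K-1},\emptyset)$ until the end. All $T$ outcomes are ideal except with probability $1/(8T)$, so the regret is at most $n+1/8\le Kd$.

\emph{Few updates.} Fix the learner's randomness, and draw $\omega$ uniformly from $\{0,1\}^n$. In each interval, the learner plays an initial part of a list of at most $T$ arms, determined when the interval starts. There are at most $\min\{M,T\}$ nonempty intervals.

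Define the \emph{depth} of outcome $i$ at arm $(a,g)$ as $(i-1)m+|g|$ if $i<K$, and as $n$ if $i=K$. Whether an outcome of depth $h$ matches is determined by the first $h$ bits of $\omega$. If $h\ge\ell$, a match prescribes the last $\ell$ of those bits, because $m\ge\ell$.

Consider an auxiliary run in which interval $j$ is answered by the smallest matching outcome of depth at most $j\ell$, or by $0$ if there is none. By induction, its $j$-th list depends only on the first $(j-1)\ell$ bits of $\omega$. For each arm in that list, an outcome of depth greater than $j\ell$ therefore matches with probability at most $2^{-\ell}$. By a union bound, all answers of the auxiliary run are ideal except with probability $KT^2\,2^{-\ell}\le1/8$. Since $M\ell<n$, this run never returns outcome $K$.

The strings $\omega_i$ fail to be distinct with probability at most $K^2\,2^{-m}\le1/8$. When they are distinct, some real outcome fails to be ideal with probability at most $1/8$. So, with probability at least $5/8$, the parameter lies in $\Theta$ and the learner earns nothing.

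Averaging over the learner's randomness, there is a $\ts\in\Theta$ on which it earns nothing with probability at least $5/8$. Since $\mu^\star\ge1-1/(8T^2)$, its regret there is at least $T-1/(8T)-3T/8\ge T/2$.
\end{proof}

\section{General Lemmas and Results}

\begin{lemma}[Theorem 4.1 of \cite{kls} and Theorem 3 of \cite{bv}]\label{lem:geom}
Suppose the uniform law on a convex body in $\R^D$ has mean zero and identity covariance. Then the body contains the unit ball and lies in the ball of radius $D+1$. Every halfspace that contains a point of norm at most $a$ contains at least a fraction $1/e-a$ of its volume.
\end{lemma}

\begin{lemma}[Bernstein form of Theorem 3.4 of \cite{pinelis}]\label{lem:pinelis}
Let $(M_t)$ be a martingale in a Euclidean space, with $M_0=0$. Suppose that, almost surely, its increments have norm at most $a$ and the sum of their conditional second moments is at most $V$. Then, for every $L>0$, with probability at least $1-2e^{-L}$,
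\[\max_t\|M_t\|\le\sqrt{2VL}+\tfrac23aL.\]
\end{lemma}

\end{document}
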